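\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\BE}{\mathbb E}
\newcommand{\BP}{\mathbb P}
\newcommand{\BR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Tight Approximation Bounds for Strategyproof Linear Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When training labels come from people who are affected by the learned classifier, empirical risk minimization can reward them for lying. We study the model of strategyproof classification of Meir, Procaccia, and Rosenschein, in which each agent labels at most $k$ points of her own. For linear classifiers in $\BR^d$, we show that the best approximation ratio of a universally strategyproof mechanism is $\Theta(dk\log(2+k/d))$, provided that $d\ge 9$ and $k\ge 512\log_2 d$.

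Our main result is the lower bound. Earlier lower bounds for randomized mechanisms were linear in $k$ and did not grow with the dimension. We prove ours through a dictatorship theorem for agents who cannot agree exactly on what the alternatives are. For the upper bound, we give a mechanism that attains this ratio for all $d$ and $k$ and any number of agents. We also show that the Iterative Random Dictator mechanism of Meir et al.\ does not attain it.
\end{abstract}

\section{Introduction}

Training data is often labeled by parties with a stake in the result. Suppose that the branches of a company report which of their products sell, and the company uses the reports to learn a single stocking policy. Each branch wants the policy to be right on its own examples. If the company minimizes the total number of errors, a branch may get a better policy by reporting false labels. A learning mechanism is \emph{strategyproof} if this never happens. Its \emph{approximation ratio} compares its expected number of errors with that of the best classifier.

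Meir, Procaccia, and Rosenschein developed this model in a series of papers~\cite{mpr09,mpr10,mpr12}. When all $n$ agents label the same points, the optimal ratio is $3-2/n$~\cite{mpr09,mamr11}. The problem is much harder when each agent has her own set of at most $k$ points, and constant ratios are then impossible even for linear classifiers~\cite{mpr10}. For this setting, Meir et al.~\cite{mpr10} proposed the \emph{Iterative Random Dictator} (IRD). It visits the agents in random order, and lets each fix the best labels for her points that are compatible with earlier choices. They proved a ratio of $O(k^2)$ on the line, and left higher dimensions open. Their lower bounds for randomized mechanisms are linear in $k$~\cite{mpr10,mpr12}. These results do not tell us whether the ratio must depend on the dimension, or whether it must be superlinear in $k$.

We answer both questions for \emph{universally} strategyproof mechanisms, which remain strategyproof when their random bits are revealed. IRD is such a mechanism. Our main result is that all of them have ratio $\Omega(dk\log(2+k/d))$ when $d\ge9$ and $k\ge512\log_2 d$ (Theorem~\ref{thm:lower}). In particular, the ratio is $\Omega(k\log k)$ already in nine dimensions, and any guarantee that is independent of the dimension is at least exponential in $k$.

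We match this bound with a mechanism of ratio $O(dk\log(2+k/d))$ (Theorem~\ref{thm:upper}). It visits the agents in random order, stops as soon as two of them cannot be fit perfectly, and returns a maximum-margin classifier. Some change to IRD is necessary: Appendix~\ref{sec:ird} shows that its ratio is $\Omega(dk\log k)$, which is too large by a factor of $\log k$ when $k\le d$. Table~\ref{table:main} compares these results with earlier ones.

\begin{table}[htp]
\centering
\begin{tabular}{|c|c|c|}
\hline
 & \textbf{Previous bound} & \textbf{This paper} \\ \hline\hline
Mechanism & $O(k^2)$ for $d=1$ \cite{mpr10} & $O(dk\log(2+k/d))$ for all $d,k$ \\ \hline
Lower bound & $\Omega(k)$ \cite{mpr10,mpr12} & $\Omega(dk\log(2+k/d))$ for $d\ge9$, $k\ge512\log_2d$ \\ \hline
\end{tabular}
\caption{Approximation ratios of randomized mechanisms for linear classifiers in $\BR^d$, with at most $k$ examples per agent. Our bounds concern universally strategyproof mechanisms.}
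\label{table:main}
\end{table}

We do not determine the optimal ratio when $d<9$ or $k<512\log_2d$. Our lower bound also does not cover the larger family of mechanisms that are strategyproof only in expectation.

\subsection{Other Related Work}

Dekel, Fischer, and Procaccia~\cite{dfp10} studied the same incentives in regression. Strategyproof linear regression was investigated further by Chen et al.~\cite{cpps18} and, recently, by Huang et al.~\cite{huang26}. In the strategic classification model of Hardt et al.~\cite{hmpw16}, agents change their features in response to a classifier. Here the features are public, and agents can only misreport training labels.

\subsection{Preliminaries and Notation}

Each agent $i$ holds a list of at most $k$ examples $(x,y)\in\BR^d\times\{-1,+1\}$. The points are public and the labels are private. Labels are arbitrary: a point may occur several times in a list, and its copies may have different labels. A vector $w\in\BR^{d+1}$ defines the classifier $h_w$, with $h_w(x)=+1$ if and only if $\langle w,(x,1)\rangle\ge0$. The \emph{loss} $\ell_i(h)$ is the number of examples of $i$ that $h$ misclassifies, and $h$ \emph{fits} $i$ if $\ell_i(h)=0$. The \emph{cost} of $h$ is $\sum_i\ell_i(h)$, and $\OPT$ is the minimum cost.

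A \emph{profile} consists of a report of labels from each agent. A deterministic mechanism maps profiles to classifiers. It is \emph{strategyproof} if reporting her true labels minimizes an agent's loss, whatever these labels and the other reports are. A \emph{universally strategyproof} mechanism is a distribution over deterministic strategyproof mechanisms, which may depend on the public points. It has \emph{ratio} $\alpha$ if its expected cost under truthful reports is at most $\alpha\cdot\OPT$ on every instance, with any number of agents.

We write $[n]=\{1,\dots,n\}$. Logarithms without a base are natural, and all hidden constants are absolute.

\subsection{Our Techniques}

Our mechanism eliminates classifiers in a random order. Such processes have been analyzed in explainable clustering, by weighing the chance that the best candidate is eliminated early against the time needed to eliminate distant ones~\cite{emn22,gpsy23}. We use this type of charging to show that the stopping time $T$ satisfies $\BE[1/T]\le2\,\OPT$. It remains to show that the output harms only about $d\log(2+k/d)/T$ agents. A generic VC bound would lose a factor depending on the number of agents. Maximum-margin classifiers are known to avoid such factors in PAC learning~\cite{bhmz20}, and we avoid it here by counting the possible outputs with the method of Clarkson and Shor~\cite{cs89}.

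Like the lower bounds of Meir et al.~\cite{mpr10}, ours exhibit a dictator who can impose a large cost on others in an instance where $\OPT$ is small. One dictator only yields the bound $\Omega(k)$, since the mechanism can choose her at random. We therefore find a dictator in each of many coalitions. The dictators form a hitting set for these coalitions, so there must be many of them. (Hitting sets play a similar role in the lower bound of~\cite{gpsy23}.)

The main difficulty is that we need far more coalitions than an agent has examples. The members of a coalition then cannot share the hyperplanes that would define a common set of alternatives, so the Gibbard--Satterthwaite theorem~\cite{g73,s75} does not apply directly. We instead let each member recognize a slightly different neighborhood of each alternative, and we make these neighborhoods nested. The classical argument by decisive coalitions~\cite{a51} can be adapted to this setting, using only seven neighborhoods per agent and alternative.

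We apply this dictatorship theorem twice. For the factor $d$, we extract dictators one at a time. Once the earlier dictators have had their way, a binary counter with $O(\log d)$ digits identifies the coalition that remains. For the factor $\log(k/d)$, we use the set system with which Pach and Tardos~\cite{pt13} proved lower bounds for $\eps$-nets, taking $\Omega(d)$ copies in the spirit of Kupavskii, Mustafa, and Pach~\cite{kmp16}.

\section{Mechanism for Strategyproof Linear Classification}

\subsection{The mechanism}

Let $D=d+1$. To a list of examples we associate the polyhedron of all $w\in\BR^D$ such that $y\langle w,(x,1)\rangle\ge1$ for every example $(x,y)$ in the list. It is nonempty if and only if some classifier is correct on the whole list. Let $C_i$ be the polyhedron of agent $i$. We say that $w$ \emph{violates} $i$ if $w\notin C_i$.

The mechanism works as follows.
\begin{enumerate}
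\item Let $V$ be the set of all linear classifiers, and order the agents uniformly at random.
\item Process the agents in this order. For agent $i$, compute $\lambda_i=\min_{h\in V}\ell_i(h)$, and remove from $V$ every $h$ with $\ell_i(h)>\lambda_i$. Call $i$ \emph{happy} if $\lambda_i=0$, and \emph{unhappy} otherwise. Stop after the second unhappy agent, or when no agents remain.
\item Choose $h\in V$ by a fixed rule that depends only on $V$. Relabel the examples of the processed agents according to $h$. Output $h_w$, where $w$ is the minimum-norm point in the polyhedron of these relabeled examples.
\end{enumerate}

\begin{theorem}\label{thm:upper}
For all $d,k\ge1$, this mechanism is universally strategyproof and has ratio $O(dk\log(2+k/d))$.
\end{theorem}

Strategyproofness is easy to check. Fix the order. The output agrees with $h$ on the points of all processed agents, so it belongs to the final set $V$. An agent's report affects neither whether she is processed nor the set $V$ that she faces. If she is not processed, her report is ignored. Otherwise, every report leads to a member of that set, and the truthful report leads to one of minimum loss.

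\subsection{Proof of Theorem~\ref{thm:upper}}

Fix an optimal classifier $h^*$. An agent is \emph{good} if $h^*$ fits her, and \emph{bad} otherwise. All agents before the first bad one are happy. In particular, the cost is zero if $\OPT=0$, so assume that $\OPT\ge1$.

For the analysis, we continue Step~2 past its stopping point, so that every agent is either happy or unhappy. We generate the order from independent arrival times $\tau_i$, uniform in $[0,1]$, and set $X_t=\{i:\tau_i\le t\}$. Let $T$ be the arrival time of the second unhappy agent. Let $U$ be the first time at which a second bad agent or an unhappy good agent arrives. Times that do not exist are $\infty$. Note that $U\le T$.

\begin{proposition}\label{prop:onebad}
Suppose that an initial segment of the order has exactly one bad agent $b$. Its good agents are all happy if and only if some classifier $h$ fits all of them and has $\ell_b(h)\le\lambda_b$.
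\end{proposition}

\begin{proof}
Such an $h$ is never removed during the segment, so the good agents are happy. Conversely, if they are happy, any classifier left in $V$ after the segment has both properties.
\end{proof}

\begin{lemma}\label{lem:time}
$\BE[1/U]\le2\,\OPT$.
\end{lemma}

\begin{proof}
For a bad agent $b$, let $\varphi_b(t)$ be the minimum of $\ell_b$ over classifiers that fit all good agents in $X_t$. This is a nondecreasing function with values in $\{0,\dots,\ell_b(h^*)\}$. Its set $\Sigma_b$ of jump times has size at most $\ell_b(h^*)$, and is independent of $\tau_b$.

Let $T'$ be the arrival time of the second bad agent. If $U<T'$, then $X_U$ contains exactly one bad agent $b$, and $\lambda_b=\varphi_b(\tau_b)$. Proposition~\ref{prop:onebad} gives $\varphi_b(U)>\lambda_b$, so $\Sigma_b$ meets $(\tau_b,U]$. Thus, in all cases,
\[
\frac1U\le\frac1{T'}+\sum_{b\text{ bad}}\ \sum_{\sigma\in\Sigma_b}\frac{\mathbf 1[\tau_b<\sigma]}{\sigma}.
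\]
Given $\Sigma_b$, each term of the inner sum has expectation $1$. Hence the double sum has expectation at most $\OPT$. If there are $r\ge2$ bad agents, $T'$ has density $r(r-1)t(1-t)^{r-2}$, so $\BE[1/T']=r\le\OPT$. Otherwise $1/T'=0$.
\end{proof}

Next, we count the possible outputs. For a set $X$ of agents, consider all orderings of $X$ in which at least two agents are unhappy. Let $W(X,j)$ be the set of vectors that the mechanism outputs on such an ordering and that violate exactly $j$ agents of $X$. Set
\[
\Gamma_j=\big(e(1+j/D)\big)^D.
\]
Linear classifiers have VC dimension $D$, so by Sauer's lemma~\cite{s72} they induce at most $\Gamma_k$ labelings on the points of one agent.

\begin{lemma}\label{lem:count}
For $j\ge2$, we have $|W(X,j)|\le j^2\,\Gamma_k^2\,\Gamma_j^3$.
\end{lemma}

\begin{proof}
Fix a polyhedron $C$. Call $w$ a \emph{$C$-optimum} if it violates at most $j$ agents of $X$ and is the minimum-norm point of $C\cap\bigcap_{i\in Y}C_i$ for some $Y\subseteq X$. We first show that there are at most $\Gamma_j$ such points.

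Let $M_w=\{i\in X:w\in C_i\}$. By the optimality conditions and Carath\'eodory's theorem for cones, a $C$-optimum $w$ is a nonnegative combination of the inward normals of at most $D$ tight constraints. So there is a set $B_w\subseteq M_w$ of at most $D$ agents such that every $Y$ with $B_w\subseteq Y\subseteq M_w$ yields $w$. Draw $Y$ by including each agent of $X$ independently with probability $p=D/(D+j)$. The events $B_w\subseteq Y\subseteq M_w$ are disjoint for distinct $w$, and each has probability at least $p^D(1-p)^j\ge1/\Gamma_j$. This proves the claim.

Now take $w\in W(X,j)$, produced by a run whose first two unhappy agents are $i_1$ and $i_2$. The set $M_w$ contains every happy agent processed in this run. The minimum-norm point of $\bigcap_{i\in M_w}C_i$ is an $\BR^D$-optimum. It fits all predecessors of $i_1$, so it violates $i_1$. This leaves at most $j\Gamma_j$ possibilities for $i_1$, and then at most $\Gamma_k$ for the polyhedron $C'$ of her relabeled examples.

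The minimum-norm point of $C'\cap\bigcap_{i\in M_w}C_i$ is a $C'$-optimum. Its classifier is still in $V$ when $i_2$ arrives, so it violates $i_2$. This leaves at most $j\Gamma_j$ possibilities for $i_2$, and at most $\Gamma_k$ for the polyhedron $C''$ of her relabeled examples. Finally, $w$ is a $(C'\cap C'')$-optimum.
\end{proof}

The following lemma will let us sum over all time scales without paying for their number.

\begin{lemma}\label{lem:local}
For $t\in(0,1]$ and $j\ge2$, we have $\BP(W(X_t,j)\ne\emptyset)\le(j+1)\,\BP(U\le t)$.
\end{lemma}

\begin{proof}
Condition on $X_t=X$, and suppose that $w\in W(X,j)$. We show that $U\le t$ with probability at least $1/(j+1)$. This is clear if $X$ has two bad agents. Otherwise it has exactly one, say $b$, and the run producing $w$ processes both $b$ and an unhappy good agent. By Proposition~\ref{prop:onebad}, no classifier $h$ with $\ell_b(h)\le\ell_b(h_w)$ fits all good agents of $X$.

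With probability at least $1/(j+1)$, agent $b$ precedes all other agents of $X$ that $w$ violates. In this case $h_w\in V$ when $b$ arrives, so $\lambda_b\le\ell_b(h_w)$. Applying Proposition~\ref{prop:onebad} again, some good agent of $X$ is unhappy.
\end{proof}

We can now bound the cost. If $T=\infty$, it is at most $k\le k\cdot\OPT$. If $T<\infty$, it is at most $kR$, where $R$ is the number of agents violated by the output.

Suppose that $T<\infty$. Let $\hat t$ be the smallest number in $\mathcal T=\{1,\frac12,\frac14,\dots\}$ that is at least $\min(2T,1)$, so that $\hat t/4<T\le\hat t$. Let $\hat\jmath\ge2$ be the number of violated agents in $X_{\hat t}$. Given the processed agents and their arrival times, the output is fixed and the other times are uniform in $(T,1]$. Each violated agent therefore lies in $X_{\hat t}$ with probability at least $\hat t/2$. Hence
\begin{equation}\label{eq:R}
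\BE\big[R\cdot\mathbf 1[T<\infty]\big]\le2\sum_{t\in\mathcal T}\sum_{j\ge2}\frac jt\,\BP(T<\infty,\ \hat t=t,\ \hat\jmath=j).
\end{equation}
For any $J$, Lemma~\ref{lem:time} shows that the terms with $j\le J$ contribute at most $2J\,\BE[1/T]\le4J\cdot\OPT$.

Now fix $t$ and $j>J$. The output violates only two processed agents. So if the event in~\eqref{eq:R} occurs, then some $w\in W(X_t,j)$ has at least $j-2$ of its violated agents arriving in $(t/4,t]$. Given $X_t$, this has probability at most $j^2(3/4)^{j-2}$ for each $w$. By Lemmas~\ref{lem:count} and~\ref{lem:local},
\[
\BP(T<\infty,\ \hat t=t,\ \hat\jmath=j)\le j^4(j+1)\,\Gamma_k^2\,\Gamma_j^3\,(3/4)^{j-2}\cdot\BP(U\le t).
\]
Take $J$ to be a sufficiently large constant times $D+\log\Gamma_k$. Then the factor in front of $\BP(U\le t)$ is at most $e^{-j/5}$ for all $j>J$. Also, $\sum_{t\in\mathcal T}\BP(U\le t)/t\le2\,\BE[1/U]\le4\,\OPT$. Thus the terms with $j>J$ contribute $O(\OPT)$. Since $J=O(d\log(2+k/d))$, Theorem~\ref{thm:upper} follows. \qed

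\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $d\ge9$ and $k\ge512\log_2d$. Every universally strategyproof mechanism for linear classifiers in $\BR^d$, with at most $k$ examples per agent, has ratio $\Omega(dk\log(2+k/d))$.
\end{theorem}

Subsection~\ref{sec:tests} reduces the problem to deterministic mechanisms that choose a point of a polytope. Subsection~\ref{sec:dictator} proves the dictatorship theorem. Subsections~\ref{sec:dim} and~\ref{sec:log} give the two constructions, which we combine in Subsection~\ref{sec:finish}.

\subsection{From classifiers to polytopes}\label{sec:tests}

Let $P$ be a full-dimensional bounded polytope in $\BR^{d'}$, where $d'\le d$. We may assume that $d'=d$ by padding the data points with zeros. A \emph{test} is a strict affine inequality $\langle\xi,z\rangle+\xi_0>0$. It is \emph{on} at $z$ if it holds, and \emph{off} otherwise. Our instances use finitely many tests, including one for each facet of $P$ that is on in the interior.

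Tests correspond to data points as follows. Translate the coordinates so that $\xi_0\ne0$ for every test. Represent a test by the point $\xi/\xi_0$, and read the label $\operatorname{sign}(\xi_0)$ as ``on''. Consider a classifier with parameters $(z,z_0)$. After increasing $z_0$ slightly, we may assume that no data point lies on its boundary. It then labels a test ``on'' exactly when $\langle\xi,z\rangle+\xi_0z_0>0$. Since $P$ is bounded, some nonnegative combination of its facet functions is the constant $1$. So if all facet tests are labeled ``on'', then $z_0>0$, and the classifier labels all tests by their states at the point $z/z_0\in P$. Conversely, let $z\in P$ be \emph{clean}, meaning that it lies on the hyperplane of no test other than facet tests. Moving $z$ slightly into the interior gives a classifier that turns on all facet tests and agrees with $z$ on the other tests.

Facet tests are held by \emph{guards}. Each guard has one example and always reports it as on. The other tests are held by $n$ \emph{main agents}, and from now on a profile lists only their reports. Call a deterministic strategyproof mechanism $f$ \emph{regular} if it has the following two properties.
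\begin{itemize}
\item On every profile it turns on all facet tests. We may thus regard its outcome as a point of $P$.
\item If all reports agree with some clean point of $P$, its outcome agrees with all reports.
\end{itemize}

\begin{lemma}\label{lem:reduce}
Suppose that each main agent has at most $k$ examples. Let $\Pi_1,\dots,\Pi_n$ be profiles with $\OPT\le4$, and suppose that every regular $f$ has cost at least $\Delta$ on at least $n/4$ of them, whatever the number of guards. Then every universally strategyproof mechanism has ratio at least $\Delta/32$.
\end{lemma}

\begin{proof}
Suppose that the ratio is $\alpha<\infty$, and give each facet more than $2^{nk+1}\alpha nk$ guards. There are at most $2^{nk}$ profiles, each with $\OPT\le nk$. By Markov's inequality and a union bound, the sampled deterministic mechanism has the first property with probability at least $1/2$. It has the second with probability $1$, because the cost must be zero when $\OPT=0$. So the expected cost on some $\Pi_i$ is at least $\Delta/8$.
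\end{proof}

Main agents will hold an even number of copies of each of their tests. An agent with $2r$ copies gives the test \emph{weight} $\omega\in\{-r,\dots,r\}$ by labeling $r+\omega$ copies as on. Her loss is then a constant minus twice her \emph{score}, which is the total weight of her tests that are on. Weights that we do not mention are zero. The \emph{null report} labels every example as off.

We use strategyproofness in one way throughout. When a single agent switches to a new report, the new outcome is at least as good as the old one, as judged by the new report.

\subsection{Main lemma}\label{sec:dictator}

Fix a regular $f$ and a nonempty set $S\subseteq[n]$, and let the main agents outside $S$ give null reports. Let $\mathcal O$ be the set of outcomes that occur as the reports of $S$ vary. There are three \emph{colors}.

A \emph{ladder} for $S$ consists of an integer $\mu\ge2$ and, for each color $c$, level $\theta\in\{0,\dots,6\}$, and agent $i\in S$, a list of $\mu$ tests of which $i$ holds six copies each. Let $Z(c,\theta,i)$ be the set of outcomes in $\mathcal O$ at which the entire list is on. We require the following.
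\begin{enumerate}
\item[(L1)] For each $c$, the sets $Z(c,\theta,i)$ increase under inclusion as $(\theta,i)$ increases lexicographically.
\item[(L2)] Two tests from lists of different colors are never on together.
\item[(L3)] The sets $Z(c,0,i)$ are nonempty.
\end{enumerate}
For $1\le\theta\le7$, write $c^\theta=Z(c,\theta-1,\max S)$. Sets of different colors are disjoint, and
\[
c^\theta\subseteq Z(c,\theta,i)\subseteq c^{\theta+1}\qquad(1\le\theta\le6,\ i\in S).
\]
Given the reports of $S\setminus G$, a coalition $G\subseteq S$ can \emph{reach} a set if some joint report of $G$ puts the outcome in it. It \emph{forces} the set if one joint report does so for all reports of $S\setminus G$.

We first show that a coalition can act like one agent, at the price of one level.

\begin{lemma}\label{lem:coalition}
Suppose that $S$ has a ladder. Let $G\subseteq S$, let $a\ne b$ be colors, and let $1\le\alpha,\beta\le6$. Then $G$ has joint reports $[a^\alpha\succ b^\beta]$ and $[a^\alpha,\neg b^\beta]$ with the following properties, for any fixed reports of $S\setminus G$.
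\begin{enumerate}
\item[(i)] If $G$ can reach $a^\alpha$, both reports give an outcome in $a^{\alpha+1}$.
\item[(ii)] If $G$ can reach $b^\beta$, the first report gives an outcome in $a^{\alpha+1}\cup b^{\beta+1}$.
\item[(iii)] If $G$ can reach the complement of $b^{\beta+1}$, the second report gives an outcome outside $b^\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i\in G$, let $N_a$ and $N_b$ count the tests that are on in her lists for $(a,\alpha)$ and $(b,\beta)$. By (L2), at most one of these counts is positive.

In the first report, her score is $2N_a+2N_b$, plus $1$ if the first test of the list for $(a,\alpha)$ is on. It equals $2\mu+1$ on $Z(a,\alpha,i)$ and $2\mu$ on $Z(b,\beta,i)$, and is smaller elsewhere. In the second report, her score is $N_a-N_b$. It equals $\mu$ exactly on $Z(a,\alpha,i)$ and $-\mu$ exactly on $Z(b,\beta,i)$. All weights lie in $[-3,3]$, so six copies suffice.

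For (i), start from a joint report that reaches $a^\alpha$, and switch the members of $G$ to their new reports in increasing order. By (L1) and induction, the outcome lies in $Z(a,\alpha,i)$ just before $i$ switches. By strategyproofness, it lies there afterwards as well. The final outcome is thus in $a^{\alpha+1}$. For (ii), use the same argument with $Z(a,\alpha,i)\cup Z(b,\beta,i)$. For (iii), use the complement of $Z(b,\beta,i)$, and switch the members in decreasing order.
\end{proof}

\begin{lemma}\label{lem:dictator}
If $S$ has a ladder, then some agent $i\in S$ forces $c^5$ for each color $c$.
\end{lemma}

\begin{proof}
Call a coalition \emph{decisive} if it forces $c^5$ for each $c$. By (L3), $S$ is decisive. The empty coalition is not. Fix $G\subseteq S$ and $G'=S\setminus G$, and write $f(X,X')$ for the outcome when they report $X$ and $X'$.

First, we claim that for any colors $a\ne b$, either $G$ forces $a^5$ or $G'$ forces $b^5$. Let $H=[a^1,\neg b^4]$ be a report of $G$, and let $H'=[b^1,\neg a^4]$ be a report of $G'$. If $f(X,H')\in a^4$ for some $X$, then (iii) applied to $G'$ shows that $X$ forces $a^5$. Likewise, $G'$ forces $b^5$ if it can reach $b^4$ against $H$.

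Suppose that neither happens. Let $G$ report $R=[a^3\succ b^2]$, and let $G'$ report $R'=[b^3\succ a^2]$. Some profile has its outcome in $b^1$. By (i) applied to $G'$, coalition $G$ can therefore reach $b^2$ against $H'$. By (ii), $f(R,H')\in a^4\cup b^3$. We have excluded $a^4$, so $f(R,H')\in b^3$, and (i) gives $f(R,R')\in b^4$. The symmetric argument gives $f(R,R')\in a^4$. This contradiction proves the claim.

Next, we show that $G$ or $G'$ is decisive. Name the colors $a,b,c$. If $G$ forces $a^5$, then $G'$ forces neither $b^5$ nor $c^5$. The claim, applied to the pairs $(c,b)$ and $(b,c)$, shows that $G$ forces $c^5$ and $b^5$. If $G$ forces none of the three sets, the claim shows that $G'$ forces all of them.

Finally, take a minimal decisive coalition, and suppose that it splits into nonempty parts $G_1,G_2$. Let $G_3$ be the rest of $S$. Neither $G_1$ nor $G_2$ is decisive, so the union of any two of $G_1,G_2,G_3$ is decisive. Let these coalitions report
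\[
[a^5\succ b^6],\qquad[b^5\succ c^6],\qquad[c^5\succ a^6],
\]
respectively. With the report of $G_3$ fixed, $G_1\cup G_2$ can reach $b^5$. Switching $G_2$ to its report gives an outcome in $b^6$. Then switching $G_1$ gives an outcome in $a^6\cup b^7$. By symmetry, this same outcome lies in $b^6\cup c^7$ and in $c^6\cup a^7$. No point lies in all three sets, so a minimal decisive coalition has one member.
\end{proof}

In both constructions below, each main agent has one \emph{stake test}, of which she holds $K=2\lfloor k/4\rfloor\ge k/4$ copies. She will have at most $k/2$ other examples.

\subsection{Lower bound linear in the dimension}\label{sec:dim}

\begin{proposition}\label{prop:dim}
Let $n\ge2$ be even, and let $\mu=\lceil\log_2(n+1)\rceil$. If $d\ge2n+\mu+2$ and $k\ge512\mu$, every universally strategyproof mechanism has ratio $\Omega(nk)$.
\end{proposition}

\begin{proof}
Take a triangle whose vertices are the colors. For a point $u$ of the triangle, let $e_c(u)$ be one minus its barycentric coordinate at $c$. Let $P$ consist of all $(x,v,y,u)$ with $x,v\in[0,1]^n$, $y\in[0,1]^\mu$, and $u$ in the triangle, such that
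\begin{equation}\label{eq:P}
\sum_jx_j\ge\sum_{r=1}^\mu2^{r-1}y_r\qquad\text{and}\qquad\sum_jx_j\ge\frac n2\,v_i\quad\text{for all }i\in[n].
\end{equation}
Choose $\delta>0$ with $\delta(2n+2)^{7n}<1/2$. Main agent $i\in[n]$ holds:
\begin{itemize}
\item $K$ copies of the stake test $x_i>\delta/n$;
\item four copies of the \emph{lever test} $v_i>1/2$;
\item for each color $c$, level $\theta$, digit $r\in[\mu]$, and bit $\beta$, six copies of the \emph{ladder test}
\[
(1-x_i)+\sum_jv_j+e_c(u)+|y_r-\beta|<\delta(2n+2)^{\theta n+i}.
\]
\end{itemize}
The last expression is affine on $P$. She has $252\mu+4\le k/2$ examples besides her stake. If one of her ladder tests is on, then her stake is on, all levers are off, and $e_c(u)<1/2$. Points of $P$ with binary $x,v,y$ and with $u$ a color are clean.

In the profile $\Pi_i$, agent $i$ reports her lever as on, and all other examples of main agents are reported as off. A point with $x=v=y=0$ shows that $\OPT\le4$.

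Fix a regular $f$. Starting from $S=[n]$, we remove $n/2$ agents one at a time, and maintain the following invariant: \emph{if the agents outside $S$ give null reports, then their stakes are off, whatever $S$ reports.} Consider a step, so that $|S|\ge n/2+1$.

We first build a ladder for $S$. Let $\beta_1,\dots,\beta_\mu$ be the binary digits of $|S|$, least significant first. The list for $(c,\theta,i)$ consists of the $\mu$ ladder tests with $\beta=\beta_r$. Property (L2) holds because $e_c<1/2$ for at most one color. For (L3), let $S$ report the labels of the point $(\mathbf 1_S,0,(\beta_r)_r,c)$. All tests of the other main agents are off there, so regularity applies. For (L1), take an outcome in $Z(c,\theta,i)$, and let $\rho\ge\delta$ be the threshold of this list. By~\eqref{eq:P}, the invariant, and $2^\mu\le2n$,
\[
\sum_{j\in S}x_j>|S|-2n\rho-\delta.
\]
So $1-x_j<(2n+1)\rho$ for all $j\in S$. The left-hand sides in all lists of color $c$ are therefore below $(2n+2)\rho$, which gives (L1).

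Let $i$ be the agent given by Lemma~\ref{lem:dictator}. Let $F$ be the set of outcomes at which her lever is on and her stake is off. It is disjoint from every $c^7$. We claim that $i$ forces $F$.

For a color $c$, let $R_c$ be her report with weight $2$ on each test in the list for $(c,5,i)$, weight $2$ on her lever, and weight $-(2\mu-1)$ on her stake. Its score is $2$ on $F$, is $1$ on $Z(c,5,i)$, and is at most $0$ elsewhere. Since she forces $c^5$, the report $R_c$ always gives an outcome in $F\cup c^6$.

Consider a clean point with $x=\mathbf 1_{S\setminus\{i\}}$, $v=\mathbf 1_{\{i\}}$, and $y=0$. It lies in $P$ because $|S|-1\ge n/2$. If $S$ reports its labels, regularity puts the outcome in $F$. Fix colors $a\ne b$. The outcome stays in $F$ when $i$ switches to $R_a$. Now let $S\setminus\{i\}$ switch to $H=[b^6,\neg a^6]$. By Lemma~\ref{lem:coalition}(iii), the outcome is outside $a^6$, so it is still in $F$. It remains there when $i$ switches to $R_b$. By Lemma~\ref{lem:coalition}(i), the coalition $S\setminus\{i\}$ thus cannot reach $b^6$ against $R_b$. Hence $R_b$ forces $F$, as claimed.

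Under the null report, $i$ has loss $4<K$ on $F$. So her null report always turns her stake off, and the invariant holds for $S\setminus\{i\}$. Under her report in $\Pi_i$, she has loss zero on $F$, so $f(\Pi_i)\in F$. By~\eqref{eq:P}, this outcome has $\sum_jx_j>n/4$. At least $n/4-\delta\ge n/8$ stakes are then on, and the cost is at least $Kn/8$. This holds for each of the $n/2$ removed agents, and Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

\subsection{Lower bound with a logarithmic factor}\label{sec:log}

\begin{proposition}\label{prop:log}
Let $m\ge1$, and let $L\ge32$ be even. If $d\ge4m+5$ and $k\ge200\,mL\cdot81^L$, every universally strategyproof mechanism has ratio $\Omega(mLk)$.
\end{proposition}

We begin with the set system of Pach and Tardos~\cite{pt13}, and include a short proof of the property that we need. Its elements are the pairs $(j,\sigma)\in[L]\times\{0,1,2\}^L$. For strings $x,y\in\{0,1,2\}^L$, let
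\[
S(x,y)=\{(j,\sigma):\ \sigma_1\cdots\sigma_j=y_1\cdots y_j\ \text{ and }\ \sigma_j\cdots\sigma_L=x_j\cdots x_L\}.
\]
This set has one element for each $j$ with $x_j=y_j$.

\begin{lemma}\label{lem:pt}
Every set $I$ of elements contains some $S(x,y)$ of size at least $|I|/(2\cdot3^L)$.
\end{lemma}

\begin{proof}
For each $j$, we define a permutation $\pi_j$ of the strings. Group them into triples that differ only in digit $j$, and mark $\sigma$ if $(j,\sigma)\in I$. If all strings of a triple are marked, fix all three. If one or two are marked, fix one marked string and swap the other two strings. If none is marked, rotate the three. Thus $\pi_j$ fixes only marked strings, and fixes at least half of them.

Choose $x$ uniformly at random. Set $\sigma^0=x$, $\sigma^j=\pi_j(\sigma^{j-1})$, and $y=\sigma^L$. Then $\sigma^j=y_1\cdots y_jx_{j+1}\cdots x_L$, so $(j,\sigma)\in S(x,y)$ exactly when $\sigma=\sigma^{j-1}=\sigma^j$. Hence $S(x,y)\subseteq I$. Each $\sigma^{j-1}$ is uniform, so $\BE|S(x,y)|\ge|I|/(2\cdot3^L)$.
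\end{proof}

\paragraph{The polytope.}
Map $(x,y)$ to $(6^X,6^{-X},6^Y,6^{-Y})\in\BR^4$, where $X=\sum_jx_j3^{j-1}$ and $Y=\sum_jy_j3^{L-j}$. These $9^L$ points are the vertices of a product $Q$ of two polygons. We write $S(q)$ for the set belonging to the vertex $q$. An element $i$ lies in $S(x,y)$ exactly when $(X,Y)$ lies in a certain integer rectangle $[X_0,X_1]\times[Y_0,Y_1]$. So the affine function
\[
\psi_i(z)=5-6^{-X_1}z_1-6^{X_0}z_2-6^{-Y_1}z_3-6^{Y_0}z_4
\]
satisfies $\psi_i(q)\ge1$ if $i\in S(q)$, and $\psi_i(q)\le-1$ at all other vertices. Fix a vertex $q_\emptyset$ whose set is empty.

Take $m$ disjoint copies of the set system, and let their $n=mL3^L$ elements be the main agents, numbered arbitrarily. Match them in pairs, and write $i'$ for the partner of $i$. The polytope $P\subset\BR^{4m+5}$ is the product of the following $m+2$ factors.
\begin{itemize}
\item One copy of $Q$ for each copy of the set system. Their vertices are the \emph{main vertices}.
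\item A polygon with one vertex for each color and one vertex for each pair $\{i,i'\}$.
\item A pyramid in $\BR^3$ with apex $o=0$ and base vertices $(u_i,1)$, for distinct unit vectors $u_1,\dots,u_n\in\BR^2$.
\end{itemize}
We regard functions on a factor as functions on $P$. For every vertex $q$ of a factor, fix an affine function $e_q$ that is zero at $q$ and at least $1$ at the other vertices of that factor. In particular, $e_q\ge0$ on $P$.

On the pyramid, let $g_i(\zeta,t)=\Lambda(\langle u_i,\zeta\rangle-(1-\gamma)t)$, so that $g_i(o)=0$. We choose the parameters in the following order.
\begin{enumerate}
\item Take $\gamma>0$ so small that the sets $\{g_i>0\}$ are pairwise disjoint in $P$.
\item Take $\Lambda$ so large that $g_i(u_i,1)=\Lambda\gamma$ exceeds the maximum on $P$ of every $|\psi_j|$ and every $3e_q$.
\item Say that $z\in P$ is \emph{near} $q$ if $e_q(z)<\kappa$. Take $\kappa\in(0,1)$ so small that a point is near at most one vertex of each factor, and all $|g_i|$ are below $1/2$ near $o$. Require also that near a main vertex $q$, each agent $i$ of its factor has $\psi_i>1/2$ if $i\in S(q)$, and $\psi_i<-1/2$ otherwise.
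\item Take $\rho\in(0,\kappa/12)$ so small that $e_o<\rho$ implies $|g_i|<\kappa/4$ for all $i$. Set $\delta=3^{-7n}\rho$.
\end{enumerate}

\paragraph{The examples.}
Let $z^{ii'}$ be the vertex of $P$ whose entries are $q_\emptyset$ in each copy of $Q$, the polygon vertex of $\{i,i'\}$, and $o$. Define the regions
\[
A_i=\{z\in P:g_i(z)>\kappa/2\},\qquad E_{ii'}=\Big\{z\in P:\sum_{q\text{ entry of }z^{ii'}}e_q(z)<\rho\Big\}.
\]
The regions $A_i,A_{i'},E_{ii'}$ are pairwise disjoint. In the following list, $p$ ranges over the main vertices with $i\in S(p)$. Agent $i$ holds:
\begin{itemize}
\item $K$ copies of the stake test $\psi_i+g_i>0$;
\item six copies of the ladder test $e_p+e_q+e_c<\delta3^{\theta n+i}$, for each $p$, color $c$, level $\theta$, and each $q$ that is a main vertex, $c$, or $o$;
\item $70|S(q)|$ copies of the \emph{reward test} $e_p+e_q+e_o-g_i<\kappa/2$, for each $p$ and main vertex $q$;
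\item four copies of each of the tests defining $A_i$ and $A_{i'}$, and two copies of the test defining $E_{ii'}$.
\end{itemize}
Besides her stake, she has at most $(378+70L)\,m\cdot81^L+10\le k/2$ examples. Every vertex of $P$ whose last entry is $o$ is clean.

Let $z^i$ be a vertex whose entries are $q_\emptyset$ in each copy of $Q$, a color, and $(u_i,1)$. This point is also clean. The tests of main agents that are on at $z^i$ are the stake of $i$, all reward tests of $i$, and the test defining $A_i$. In the profile $\Pi_i$, agent $i$ reports the labels of $z^i$, and the other main agents give null reports. Only four examples of $i'$ disagree with $z^i$, so $\OPT\le4$.

Fix a regular $f$. We say that an agent can \emph{obtain} a set if she can reach it when all other main agents give null reports. A \emph{corner} is a vertex $(p_1,\dots,p_m,c,o)$ of $P$ in which $c$ is a color. Its \emph{support} is $S(p_1)\cup\dots\cup S(p_m)$. Call $i$ \emph{strong} if there is a corner whose support contains $i$ and has size at least $mL/8$, such that $i$ can obtain an outcome with $e_q<\rho$ for every entry $q$ of the corner.

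\begin{lemma}\label{lem:strong}
More than $3n/4$ agents are strong.
\end{lemma}

\begin{proof}
Otherwise, apply Lemma~\ref{lem:pt} in each copy to the agents who are not strong. This gives $p_1,\dots,p_m$ such that $S=\bigcup_tS(p_t)$ has no strong agent and has size at least $n/(8\cdot3^L)=mL/8$.

We build a ladder for $S$ with $\mu=m+2$. In the list for $(c,\theta,i)$, let $p$ be the vertex $p_t$ in the factor of $i$, and let $q$ range over the entries of $(p_1,\dots,p_m,c,o)$. If the whole list is on, then $e_q$ is below its threshold for every entry $q$. Later thresholds are at least three times as large, so (L1) holds. Property (L2) holds because a point is near at most one color. All tests of main agents outside $S$ are off at the corner, so (L3) follows from regularity when $S$ reports the labels of the corner. The agent given by Lemma~\ref{lem:dictator} is now a strong member of $S$, a contradiction.
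\end{proof}

On the profile $\Pi_i$, the mechanism could keep the cost low by returning $z^i$. We show next that it cannot do this for both members of a pair.

\begin{lemma}\label{lem:pair}
If $i$ can obtain $A_i$, then $i'$ cannot obtain $A_{i'}$.
\end{lemma}

\begin{proof}
Fix null reports for all main agents outside the pair, and write $E=E_{ii'}$. A point of $E$ is near $q_\emptyset$ in every copy of $Q$, and has $|g_j|<\kappa/4$ for all $j$. So the only test of $i'$ that is on there is the one defining $E$. Under the null report, her loss is therefore $2$ on $E$ and at least $4$ on $A_i$.

Let $R$ be the report of $i$ with weight $2$ on $A_i$ and weight $1$ on $E$. Since $i$ can obtain $A_i$, the outcome of $R$ against the null report lies in $A_i$. By strategyproofness, $i'$ cannot reach $E$ against $R$.

Let $H$ be the report of $i'$ with weight $1$ on $E$ and weight $-1$ on $A_i$. If both agents report the labels of $z^{ii'}$, regularity puts the outcome in $E$. It stays in $E$ when $i'$ switches to $H$. When $i$ then switches to $R$, it lies in $A_i\cup E$, and hence in $A_i$. But the score of $H$ is higher at every point outside $A_i$. So $R$ gives an outcome in $A_i$ against every report of $i'$.

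If $i'$ could obtain $A_{i'}$, she would likewise have a report that gives $A_{i'}$ against every report of $i$. This is impossible, since $A_i$ and $A_{i'}$ are disjoint.
\end{proof}

\begin{lemma}\label{lem:damage}
If $i$ is strong and cannot obtain $A_i$, then $f$ has cost at least $KmL/32$ on $\Pi_i$.
\end{lemma}

\begin{proof}
Consider the outcome that witnesses that $i$ is strong. Her stake is on there. So is each reward test for which $p$ and $q$ are entries of the corner, because $3\rho+\kappa/4<\kappa/2$. These tests have at least $70mL/8$ copies in total. A ladder test can only be on near its vertices $p$, $q$, and $c$, so at most $42(m+2)$ of her ladder examples are on.

Her report in $\Pi_i$ asks for her stake and reward tests to be on and her ladder tests to be off. She has only ten other examples. By strategyproofness, the number of her reward examples that are on at $z=f(\Pi_i)$ is at least
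\[
\frac{70mL}8-42(m+2)-10\ge\frac{70mL}{16},
\]
where we used $L\ge32$.

Since $z\notin A_i$, each of her reward tests that is on at $z$ satisfies $e_p+e_q+e_o<\kappa$. Thus $z$ is near $o$, and all these tests have the same $p$. It follows that the main vertices $q$ to which $z$ is near satisfy $\sum_q|S(q)|\ge mL/16$. Every agent $j$ in these disjoint sets has $\psi_j(z)>1/2$ and $|g_j(z)|<1/2$, so her stake is on. At least $mL/16-1\ge mL/32$ of them gave null reports, and each of those has loss at least $K$.
\end{proof}

By Lemma~\ref{lem:strong}, more than $n/4$ of the $n/2$ pairs consist of two strong agents. By Lemma~\ref{lem:pair}, each such pair has a member to whom Lemma~\ref{lem:damage} applies. Proposition~\ref{prop:log} now follows from Lemma~\ref{lem:reduce}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:finish}

Let $C=200\cdot32\cdot81^{32}$. If $k\le Cd$, apply Proposition~\ref{prop:dim} with $n=2\lfloor(d-2)/6\rfloor=\Omega(d)$. Its hypotheses hold because $\mu\le n$ and $\mu\le\log_2(2n)\le\log_2d$. It gives the ratio $\Omega(dk)$, which suffices because $\log(2+k/d)=O(1)$ in this case.

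If $k>Cd$, let $m=\lfloor(d-5)/4\rfloor=\Omega(d)$, and let $L$ be the largest even integer with $200L\cdot81^L\le k/d$. Then $L\ge32$ and $L=\Omega(\log(2+k/d))$, so Proposition~\ref{prop:log} gives the theorem. \qed

\begin{thebibliography}{99}

\bibitem{a51} K.~J. Arrow. \emph{Social Choice and Individual Values}. Wiley, 1951.

\bibitem{bhmz20} O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.

\bibitem{cpps18} Y.~Chen, C.~Podimata, A.~D. Procaccia, and N.~Shah. Strategyproof linear regression in high dimensions. In \emph{EC}, 2018.

\bibitem{cs89} K.~L. Clarkson and P.~W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete \& Computational Geometry}, 4:387--421, 1989.

\bibitem{dfp10} O.~Dekel, F.~Fischer, and A.~D. Procaccia. Incentive compatible regression learning. \emph{Journal of Computer and System Sciences}, 76(8):759--777, 2010.

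\bibitem{emn22} H.~Esfandiari, V.~Mirrokni, and S.~Narayanan. Almost tight approximation algorithms for explainable clustering. In \emph{SODA}, 2022.

\bibitem{g73} A.~Gibbard. Manipulation of voting schemes: A general result. \emph{Econometrica}, 41(4):587--601, 1973.

\bibitem{gpsy23} A.~Gupta, M.~R. Pittu, O.~Svensson, and R.~Yuan. The price of explainability for clustering. In \emph{FOCS}, 2023.

\bibitem{hmpw16} M.~Hardt, N.~Megiddo, C.~Papadimitriou, and M.~Wootters. Strategic classification. In \emph{ITCS}, 2016.

\bibitem{huang26} Y.~Huang, Y.~Pan, M.~Mitzenmacher, M.~Tambe, and Y.~Chen. Tight efficiency guarantees for strategyproof linear regression. arXiv:2609.33976, 2026.

\bibitem{kmp16} A.~Kupavskii, N.~H. Mustafa, and J.~Pach. New lower bounds for $\eps$-nets. In \emph{SoCG}, 2016.

\bibitem{mamr11} R.~Meir, S.~Almagor, A.~Michaely, and J.~S. Rosenschein. Tight bounds for strategyproof classification. In \emph{AAMAS}, 2011.

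\bibitem{mpr09} R.~Meir, A.~D. Procaccia, and J.~S. Rosenschein. Strategyproof classification with shared inputs. In \emph{IJCAI}, 2009.

\bibitem{mpr10} R.~Meir, A.~D. Procaccia, and J.~S. Rosenschein. On the limits of dictatorial classification. In \emph{AAMAS}, 2010.

\bibitem{mpr12} R.~Meir, A.~D. Procaccia, and J.~S. Rosenschein. Algorithms for strategyproof classification. \emph{Artificial Intelligence}, 186:123--156, 2012.

\bibitem{pt13} J.~Pach and G.~Tardos. Tight lower bounds for the size of epsilon-nets. \emph{Journal of the American Mathematical Society}, 26(3):645--658, 2013.

\bibitem{s75} M.~A. Satterthwaite. Strategy-proofness and Arrow's conditions. \emph{Journal of Economic Theory}, 10(2):187--217, 1975.

\bibitem{s72} N.~Sauer. On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 13(1):145--147, 1972.

\end{thebibliography}

\appendix

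\section{The Iterative Random Dictator is Suboptimal}\label{sec:ird}

We show that IRD has ratio $\Omega(dk\log k)$ for all $d\ge3$ and $k\ge4$, however it breaks ties. The reason is that one bad agent can make $\Omega(d)$ others unhappy, and IRD lets all of them make harmful choices.

We use the language of Subsection~\ref{sec:tests}. Let $m=\lfloor d/3\rfloor$, $q=\lfloor(m-1)/4\rfloor$, and $r=k-1$. Let $B$ be a regular polygon with vertices $p_1,\dots,p_r$ on the unit circle. Choose $\eta\in(0,1/2)$ so that the caps $\{u\in B:\langle p_j,u\rangle\ge1-2\eta\}$ are disjoint, and set $\eps=\eta/(4m)$. The polytope is $(B\times[0,1])^m$, with coordinates $(u_t,z_t)$ for $t\in[m]$. The following agents want all of their tests to be on.
\begin{itemize}
\item Agent $b$ holds the test $\sum_tz_t>m-q-\eps$.
\item For each $t$, agent $s_t$ holds $z_t<\eps$, and the $r$ tests $\langle p_j,u_t\rangle+4(1-z_t)>1-\eta$.
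\item For each $t$ and $j$, there is a group $G_{t,j}$ of $\lceil\frac12\log r\rceil$ agents. Each holds $k$ copies of $\langle p_j,u_t\rangle<1-2\eta$.
\end{itemize}
Setting all coordinates to zero gives $\OPT\le1$. With enough guards, the probability that each facet has a guard before all main agents is at least $1/2$. This event is independent of the relative order of the main agents, and we condition on it.

Generate that order by independent exponential times of rate $1$. Fix $t$, and consider the following independent events.
\begin{enumerate}
\item Agent $b$ arrives before time $1/16$, and $s_t$ arrives in $[1,2]$.
\item Of the agents $s_{t'}$ with $t'\ne t$, at most $q$ arrive before time $1/16$, and at least $q$ before time $1$.
\item For some $j$, the whole group $G_{t,j}$ arrives after time $2$.
\end{enumerate}
The first has constant probability. By Markov's inequality, the second has probability at least $1-\frac14-\frac4{3e}>\frac14$. The third has probability at least $1-(1-e^{-2}/r)^r=\Omega(1)$.

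Suppose that all three occur. Then $b$ and the first $q$ agents $s_{t'}$ precede the remaining agents $s_{t'}$. One classifier fits all of these $q+1$ agents and all groups, so these agents get zero loss. This forces $z_t>1-(q+1)\eps\ge1-\eta/4$. The first test of $s_t$ is therefore off, and any other test of hers can be on only if $u_t$ lies in the corresponding cap.

Before $s_t$ arrives, the only main agents whose tests involve $u_t$ belong to the groups $G_{t,j}$. They all get zero loss, since $u_t=0$ remains available. By the third event, $s_t$ can turn on one of her tests without changing an earlier label, by moving $u_t$ close to a suitable $p_j$. Hence the final $u_t$ lies in a cap, and the group of that cap has total loss at least $\frac k2\log r$. Summing over $t$ shows that the expected cost is $\Omega(dk\log k)$.

\end{document}
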